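# Memory and Demodulation Limits of Adaptive Extremum Seeking Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-based extremum seeking removes the unknown Hessian from the convergence rate, but it uses order $n^2$ states and demodulation signals for $n$ parameters. RMSprop extremum seeking was proposed as a substitute that uses order $n$ of each. We prove limits on every such substitute that keeps finitely many bits and takes finitely many scalar demodulator readings. A controller may study a quadratic cost with condition number at most $\kappa$ indefinitely and retain any $S$ bits. The minimizer then moves. Whatever signals it uses, the controller needs in the worst case
$$\Omega\big(n\min\{\sqrt\kappa,\ 1+n/\sqrt{S+1}\}\big)\quad\text{and}\quad\Omega\big(n\min\{n,\ 1+n^2\log\kappa/(S+n^2)\}\big)$$
noise-free readings to halve the cost error. Each bound is attained on an explicit family of Hessians, the first up to logarithms and the second up to a constant. For large $n$ and $\kappa$, recovery in $O(n)$ readings therefore takes $\Theta(n^2\log\kappa)$ bits, the size of the Hessian itself. We also give an exponential bound in time, down to an explicit floor, for RMSprop extremum seeking on smooth convex costs with a unique, possibly degenerate, minimum.

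## I. Introduction

Extremum Seeking Control (ESC) minimizes an unknown cost by perturbing its input and demodulating its output. The gradient-based ESC (GESC) converges at a speed set by the unknown Hessian. The Newton-based ESC (NESC) [2] cancels the Hessian, at the price of one demodulation signal and one filter for each of its entries. McNamee and Nili Ahmadabadi [1] introduced the RMSprop ESC (RMSpESC) to reduce the same dependence with only $n$ demodulation signals and $3n$ states. They proved practical stability, but no rate. They also asked whether other dither and demodulation signals would perform better. This raises the question of how much Hessian independence any small controller can have.

Later work gives further stability results for RMSprop [3], [4] and exponential convergence on degenerate costs through higher-order Lie brackets [5]. Linear rates for RMSprop with exact gradients are known for degenerate polynomials [6] and under non-uniform smoothness conditions [7].

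Lower bounds for quadratic costs are known when each query returns a full gradient [8], [9]. That model misses the factor $n$ lost by having a scalar output, and it does not describe the Hessian demodulators of the NESC. Strong lower bounds for exact function values are recent [10], [11]. The closest work is by Dorn et al. [11], who condition a Wishart Hessian on an affine slice, as we do in Section IV-B. Their algorithms start with no knowledge of the Hessian, and we do not claim that case as new. An adaptive controller has had unlimited time to learn the Hessian. Memory lower bounds exist for nonsmooth convex optimization with subgradients [12], [13] and for Boolean matrix-vector multiplication [14].

*Main Contribution:* We bound the number of scalar readings needed by any controller that retains $S$ arbitrary bits about a quadratic cost (Theorem 1). We match the bounds, in one case up to logarithms, on the families where they are proved (Theorem 2). For $S\le n^2/\kappa$, memory improves the worst case by at most a constant factor. The proofs use two changes of measure, each of which makes the success probability of adaptive linear measurements exponentially small. Theorem 3 gives a rate for the RMSpESC itself, when the dither may be as small and as fast as the cost requires.

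*Notation:* The symmetric $n\times n$ matrices form a space $\mathbb S$ of dimension $d=n(n+1)/2$, with $\langle A,B\rangle=\operatorname{tr}AB$. Eigenvalues are ordered $\lambda_1\le\dots\le\lambda_n$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The unit ball of $\|\cdot\|$ in $\mathbb S$ is $\mathcal B$. The compression of an operator $A$ to a subspace $V$ is $A|_V$. The letters $c,C$ denote positive absolute constants that may change between lines.

## II. Problem Statement

Let $n\ge2$ and $\kappa\ge2$.

**Assumption 1.** The cost is $J_{H,b}(\theta)=\frac12\theta^\top H\theta-b^\top\theta$, with unknown $b\in\mathbb R^n$ and unknown $H\in\mathcal H_\kappa=\{H\in\mathbb S: I\preceq H\preceq\kappa I\}$.

The controller first operates on $J_{H,0}$, whose minimizer is the origin. The cost then changes to $J_{H,b}$. This situation favors adaptation, since everything learned about $H$ stays valid.

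**Assumption 2.** At the moment of the change, the controller holds a random seed $\xi$, independent of the cost, and a string $\sigma(H,\xi)\in\{0,1\}^S$.

The function $\sigma$ is arbitrary. Computation and working memory after the change are unlimited. A controller with $N$ real states is covered, with $S=Nw$, if it still works when those states are rounded to $w$ bits at that one moment.

**Assumption 3.** After the change, the controller takes $T$ *readings* and returns a point $x$. For each reading it chooses a bounded input $\theta(\cdot)$ and a bounded scalar demodulation signal $m(\cdot)$, and it receives the exact value
$$\int_0^1m(\tau)\,J_{H,b}(\theta(\tau))\,d\tau .$$
All choices are Borel functions of $\sigma$, $\xi$ and the earlier readings, and $\sigma$ is Borel.

One function value is a reading. So is one period of one gradient or Hessian demodulator, at any amplitude and frequency. For a sampled ESC, $T$ is the number of demodulation channels times the number of periods.

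The controller *recovers* on a family $\mathcal H$ if, for every $H\in\mathcal H$ and every $b$, with probability at least $2/3$,
$$J_{H,b}(x)-\min J_{H,b}\le\tfrac12\big(J_{H,b}(0)-\min J_{H,b}\big).$$
This inequality is equivalent to
$$2b^\top x-x^\top Hx\ge\tfrac12\,b^\top H^{-1}b. \tag{1}$$
Let $T^*(\mathcal H,S)$ be the least $T$ for which some controller recovers. We use a graded family and a two-scale family:
$$\mathcal H^{\rm g}_\kappa=\{H\in\mathcal H_\kappa:\ \lambda_i\ge(i/n)^2\lambda_n/1800\text{ for all }i\},$$
$$\mathcal H^{\rm t}_\kappa=\{H\in\mathcal H_\kappa:\ \lambda_i\in[1,32]\cup[\kappa/32,\kappa]\text{ for all }i\}.$$

## III. Limits of Adaptive Extremum Seeking Control

**Theorem 1.** Under Assumptions 1–3, for all $n\ge2$, $\kappa\ge2$ and $S\ge0$,
$$T^*(\mathcal H^{\rm g}_\kappa,S)\ge c\,n\min\Big\{\sqrt\kappa,\ 1+\frac n{\sqrt{S+1}}\Big\}, \tag{2}$$
$$T^*(\mathcal H^{\rm t}_\kappa,S)\ge c\,n\min\Big\{n,\ 1+\frac{n^2\log\kappa}{S+n^2}\Big\}. \tag{3}$$
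Both bounds therefore hold for $T^*(\mathcal H_\kappa,S)$.

**Theorem 2.** Under Assumptions 1–3, deterministic controllers that read only function values recover with the following numbers of readings.

1. On $\mathcal H_\kappa$: at most $Cn\min\{\sqrt\kappa,n\}$ if $S=0$, and $2n$ if $S\ge d\log_2(2\kappa)$.
2. On $\mathcal H^{\rm g}_\kappa$: at most $C\log^{3/2}(n\kappa)$ times the right side of (2).
3. On $\mathcal H^{\rm t}_\kappa$: at most $C$ times the right side of (3).

Three statements about the full family $\mathcal H_\kappa$ follow directly.

- If $S\le n^2/\kappa$, then $T^*=\Theta(n\min\{\sqrt\kappa,n\})$, the same order as with no retained memory.
- Fix $K\ge2$. For $n$ and $\kappa$ large in terms of $K$, the least memory that allows $T\le Kn$ lies between $(c/K)n^2\log\kappa$ and $Cn^2\log\kappa$.
- Suppose that, for all large $\kappa$, a controller with $N$ registers of $\beta\log\kappa$ bits recovers within a number $T$ of readings that does not depend on $\kappa$. Letting $\kappa\to\infty$ in (3) gives
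$$T\ge c\min\{n^2,\ n^3/(\beta N)\}. \tag{4}$$

With $O(n)$ registers and fixed $\beta$, Hessian-independent recovery thus takes order $n^2$ readings. That is as many as are needed to identify the whole Hessian again.

These limits count readings. More is possible if we count time and let the dither frequency depend on the cost. The RMSpESC of [1] is
$$\dot{\hat\theta}_i=\frac{-k\hat g_i}{\sqrt{|v_i|+\varepsilon}},\qquad \dot v_i=\omega_v(z_i^2-v_i),\qquad \dot z_i=\omega_g(\hat g_i-z_i), \tag{5}$$
where $\hat g=m(\omega t,a)J(\hat\theta+a\,p(\omega t))$ and all parameters are positive. Its *model-based system* replaces $\hat g$ by $\nabla J(\hat\theta)$.

**Theorem 3.** Let $J$ be radially unbounded with a locally Lipschitz gradient. Let its only stationary point be its minimizer $\theta^*$, with $J(\theta^*)=0$. Suppose that $\omega_g\ge\omega_v$, that all $v_i(0)\ge0$, and that
$$J(\theta)\le D\,\|\nabla J(\theta)\|_1\quad\text{whenever }J(\theta)\le J(\hat\theta(0)). \tag{6}$$
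Put $w_i=\sqrt{v_i+\varepsilon}$ and $M=J(\hat\theta(0))+\frac k{2\omega_v}\sum_i\big(w_i(0)+z_i(0)^2/w_i(0)\big)$. Then the model-based system satisfies, for all $t\ge0$,
$$J(\hat\theta(t))\le\max\Big\{M\exp\Big(\frac{-\omega_vt/2}{1+(\omega_vD/k)^2}\Big),\ \frac{kn\sqrt\varepsilon}{2\omega_v}\Big\}. \tag{7}$$
If $p$ and $m$ satisfy the conditions in (F5) of the Appendix, then for each $\delta>0$ the system (5) obeys (7) with $\delta$ added, for all sufficiently small $a$ and then all sufficiently large $\omega$. These thresholds may depend on $J$, the other parameters and the initial state.

For convex $J$, condition (6) holds with $D$ equal to the $\ell_\infty$ radius of the initial sublevel set about $\theta^*$. The Hessian at $\theta^*$ may vanish.

## IV. Proofs

### A. Reduction to Linear Measurements

We first show that recovery on any family containing $I$ requires
$$T\ge n/6. \tag{8}$$
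Take $H=I$ and $b$ uniform on the unit sphere. Each reading is then a linear measurement of $b$, and (1) implies $(b^\top x)^2\ge\|x\|^2/2>0$. Treat $x$ as one more measured direction. By rotation invariance, the squared projection of $b$ on $T+1$ adaptively chosen directions has mean at most $(T+1)/n$. Hence $T+1\ge n/3$. Also $T\ge1$, because no $x$ satisfies (1) for both $b$ and $-b$. This gives (8).

When $b$ is known, a reading is a linear measurement $\langle A,H\rangle$ plus a known number. We remove the memory by guessing it and solving several instances, a standard device for algorithms with advice (see [15]).

**Lemma 1.** Suppose a controller recovers on $\mathcal H$. Let $H$ be random, let $\alpha>0$, and let $\mathcal G\subset\alpha\mathcal H$ be a Borel set. Let $1\le r\le n$ and $q=r(T+n)+1$. There is a deterministic procedure that makes $q$ adaptive linear measurements of $H$ and determines $\operatorname{tr}H$, a matrix $X\in\mathbb R^{n\times r}$ with orthonormal columns, and $HX$. With probability at least $2^{-S-1}\Pr(H\in\mathcal G)$, we have $H\in\mathcal G$ and the matrix $R=X(X^\top HX)^{-1}X^\top$ satisfies
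$$R_{ii}\ge\tfrac12(H^{-1})_{ii}\quad\text{for at least }r/3\text{ indices }i\le r. \tag{9}$$

*Proof.* Rescaling reduces to $\alpha=1$. Run the controller on $b=e_1,\dots,e_r$, each time from the same $(\sigma,\xi)$. For $H\in\mathcal G$ the expected fraction of runs satisfying (1) is at least $2/3$. So at least a third of them do, with probability at least $1/2$. Fix a seed that preserves this overall probability. Then fix the best of the $2^S$ memory strings and use it for every $H$.

Let the range of $X$ contain the $r$ outputs, and measure $HX$ and $\operatorname{tr}H$. For $H\succ0$,
$$b^\top Rb=\max_{x\in\operatorname{range}X}(2b^\top x-x^\top Hx),$$
so (1) gives (9). ∎

The last formula also shows that $R\preceq H^{-1}$. We call the event in Lemma 1 *success*.

We will always have $q<d$. By Gram–Schmidt we may take the measured directions to be orthonormal, replacing a redundant direction by any new one. An answer sequence $y\in\mathbb R^q$ then determines an affine subspace $L_y\subset\mathbb S$ of codimension $q$, consisting of all matrices that produce it. Applying Fubini's theorem one measurement at a time gives $\int_{\mathbb S}f=\int_{\mathbb R^q}\big(\int_{L_y}f\big)dy$ for $f\ge0$.

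Let $H$ have density $f$, and let $\tilde f\ge0$ have integral at most one. It follows that
$$\int_Lf\le\zeta\int_L\tilde f\ \text{ on every slice }L\text{ containing a successful }H\quad\Longrightarrow\quad\Pr(\text{success})\le\zeta. \tag{10}$$
The function $\tilde f$ may put mass on indefinite matrices. Both of our choices do.

### B. Proof of Theorem 1: The Graded Family

For an integer $s\ge4$, put $\nu=n+s+1$. Let $\pi$ be the density of $GG^\top$, where $G$ is an $n\times\nu$ standard Gaussian matrix:
$$\pi(H)\propto(\det H)^{s/2}e^{-\operatorname{tr}H/2}\,\mathbf 1_{H\succ0}.$$
It is log-concave and continuously differentiable on $\mathbb S$. Its gradient $\frac12(sH^{-1}-I)\pi$ decays rapidly. Write $\mathbb E_L$ for expectation under $\pi$ restricted to $L$ and normalized.

The next lemma shows that few measurements cannot remove much trace from the lower eigenvalues of the conditional mean of $H^{-1}$. Success adds large eigenvalues on top of these, so it forces an excess in the trace. The midpoint argument is modeled on that of Rogers and Shephard [16].

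**Lemma 2.** Let $L$ be an affine subspace of codimension $q<d$ containing a positive definite matrix. Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $P=s\,\mathbb E_LH^{-1}$. Then, for $0\le r\le n$,
$$\sum_{i\le n-r}\mu_i\ge2(n-r)-\frac{\mathbb E_L\operatorname{tr}H}\nu-8\sqrt{q+2}.$$

*Proof.* A derivative of $\pi$ along $L$ integrates to zero over $L$. So $P-I$ is normal to $L$, and $\langle P-I,H\rangle$ is constant on $L$. Consequently $K=P^{1/2}HP^{1/2}$ is distributed as $\pi$ restricted to $L'=P^{1/2}LP^{1/2}$, and $s\,\mathbb E_{L'}K^{-1}=I$.

Index the translates of $L'$ by their normal displacement $y\in\mathbb R^q$, and put $h(y)=\int_{L'+y}\pi$. The last identity gives $\nabla h(0)=0$. Since $h$ is log-concave by (F1), we have $h\le h(0)$.

Let $A$ have the eigenvectors of $P$, with eigenvalues $a_i=\max\{2-\mu_i,0\}$ for $i\le n-r$ and $a_i=0$ otherwise. Then $\|A\|_F^2\le4n$. Also $a_i\mu_i\le1$, so $\langle A,K\rangle\le\operatorname{tr}H$. Define
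$$F(K)=\langle A,K\rangle-\nu\operatorname{tr}A,\qquad u=-\mathbb E_{L'}F .$$
Then
$$2(n-r)-\sum_{i\le n-r}\mu_i\le\operatorname{tr}A\le\frac{\mathbb E_L\operatorname{tr}H+u}{\nu}.$$
It remains to prove $u\le8\nu\sqrt{q+2}$, and we may assume $u>0$.

Put $h_1(y)=\int_{(L'+y)\cap\{F\le0\}}\pi$. The function $F$ has mean zero under $\pi$, so Grünbaum's inequality (F1) gives $\int h_1\ge1/e$. It also gives $\int_{L'\cap\{F\le-u\}}\pi\ge h(0)/e$. By the Prékopa–Leindler inequality,
$$\int_{(L'+y/2)\cap\{F\le-u/2\}}\pi\ \ge\ \big(h(0)h_1(y)/e\big)^{1/2}\ \ge\ e^{-1/2}h_1(y).$$
Integration over $y$ yields $\Pr_\pi(F\le-u/2)\ge2^{-q}e^{-3/2}$.

Under $\pi$, $F$ is a sum of independent variables $a_i(\chi^2_\nu-\nu)$. Thus $\mathbb Ee^{-tF}\le e^{4n\nu t^2}$ for $t\ge0$, and $\Pr_\pi(F\le-u/2)\le e^{-u^2/(64n\nu)}$. The two estimates give $u^2\le64\nu^2(q+2)$. ∎

*Proof of (2).* Set
$$s=\big\lceil C_1\max\{n/\sqrt\kappa,\sqrt{S+1}\}\big\rceil,\qquad r=14400\,s,\qquad\alpha=\frac{s^2}{200n},$$
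where $C_1\ge43$ is a large absolute constant. We show that, for a small absolute constant $c_1\le1/16$, the inequalities
$$r\le c_1n,\qquad rT\le c_1n^2 \tag{11}$$
cannot both hold. If the first fails, the minimum in (2) is bounded by a constant and (8) suffices. If the second fails, then $T\ge cn^2/s$, which with (8) gives (2). So assume (11). Then $q\le3c_1n^2$.

*Step 1: typical Hessians.* Draw $H$ from $\pi$. Let $B=[e_1,\dots,e_r]$, and let $\Pi$ project onto the eigenvectors of the $r$ smallest eigenvalues of $H$. Let $\mathcal G$ be the set on which:

- (W1) $\lambda_i\ge(s+i)^2/(200n)$ for all $i$, and $\lambda_n\le9n$;
- (W2) $\operatorname{tr}H\le\nu(n+10)$;
- (W3) $\sum_{i\le r}1/(H^{-1})_{ii}\le20rs$;
- (W4) $\|\Pi B\|^2\le36r/n$;
- (W5) $\operatorname{tr}B^\top(I-\Pi)H^{-1}B\le10$.

We estimate their probabilities using (F2). Let $H_j$ be obtained by appending $j$ Gaussian columns to $G$. Interlacing gives $\lambda_{i+j}(H)\ge\lambda_i(H_j)$.

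Bounding each $\lambda_1(H_{i-1})$ shows that (W1) fails with probability at most $\sum_{i\ge1}e^{-s-i-1}+e^{-n/8}$. Chebyshev's inequality bounds the failure probability of (W2) by $0.02$. The sum in (W3) has mean $r(s+2)$, so (W3) fails with probability at most $0.1$.

The range of $\Pi$ is distributed as the range of an $n\times r$ Gaussian matrix $\Gamma$. In that representation $\|\Pi B\|\le\|B^\top\Gamma\|/\sigma_{\min}(\Gamma)$, so (W4) fails with probability at most $e^{-r/2}+e^{-n/32}$. By rotation invariance, the quantity in (W5) has mean
$$\frac rn\,\mathbb E\sum_{i>r}\frac1{\lambda_i}\le\frac rn\,\mathbb E\operatorname{tr}H_r^{-1}=\frac r{s+r}\le1 .$$
So (W5) fails with probability at most $0.1$. Altogether $\Pr(\mathcal G)\ge1/2$. Moreover (W1) and $s\ge43n/\sqrt\kappa$ give $\mathcal G\subset\alpha\mathcal H^{\rm g}_\kappa$. Apply Lemma 1.

*Step 2: success makes $\operatorname{tr}R$ large.* By (9), (W3) and Cauchy–Schwarz,
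$$\operatorname{tr}B^\top RB\ge\frac12\cdot\frac{(r/3)^2}{20rs}=40 .$$
Split $B=\Pi B+(I-\Pi)B$, and use $R\preceq H^{-1}$ on the second part. Then (W4) and (W5) give $40\le72(r/n)\operatorname{tr}R+20$. Hence $\operatorname{tr}R\ge n/(4r)$.

*Step 3: change of measure.* Let $L$ be the slice of a successful $H$, and let $P$ be the matrix of Lemma 2 for the shifted slice $L+\alpha I$. Since $H\succeq\alpha I$, every positive definite $H'\in L+\alpha I$ satisfies
$$H'^{-1}\succeq X(X^\top HX+\alpha I)^{-1}X^\top\succeq R/2 .$$
Therefore $\operatorname{tr}X^\top PX\ge sn/(8r)=2c_0n$, where $c_0=1/230400$.

The trace of $P$ on the orthogonal complement of the range of $X$ is at least $\sum_{i\le n-r}\mu_i$. The trace of $H'$ is constant on $L+\alpha I$ and is at most $\nu(n+10+\alpha)$. Since $10+\alpha\le r$, Lemma 2 gives
$$\operatorname{tr}P-n\ge2c_0n-3r-8\sqrt{q+2}\ge c_0n$$
when $c_1$ is small enough.

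The function $\phi(t)=\log\int_{L+tI}\pi$ is concave on $[0,\alpha]$ by (F1), and $\phi'(\alpha)=\frac12(\operatorname{tr}P-n)$. Hence
$$\phi(\alpha)-\phi(0)\ge\alpha c_0n/2=c_0s^2/400 .$$
Apply (10) with $\tilde f=\pi(\cdot+\alpha I)$. Together with Lemma 1, it gives $2^{-S-2}\le e^{-c_0s^2/400}$. This is false when $C_1$ is large enough. ∎

### C. Proof of Theorem 1: The Two-Scale Family

By (8), we may assume that $\kappa$ exceeds a large absolute constant. Put $\delta=32/\kappa$ and $\eta=\delta^{1/3}$, so that $8\delta<\eta\le1/193$.

Let $r=\lfloor c_2n^2/T\rfloor$ for a small absolute constant $c_2$. If $r=0$, then $T>c_2n^2$ and (3) holds. Otherwise (8) gives $r\le n/1152$ and $q\le n^2/64$.

*Step 1: the random Hessian.* Draw $Y$ uniformly from $\mathcal B/2$ and partition it after its first $r$ rows and columns. With $A_1=\frac32I+Y_{11}$, $A_2=\frac32I+Y_{22}$ and $F=Y_{21}$, set
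$$H=\begin{bmatrix}\delta A_1+F^\top A_2^{-1}F&F^\top\\F&A_2\end{bmatrix}=U^\top\begin{bmatrix}\delta A_1&0\\0&A_2\end{bmatrix}U,\qquad U=\begin{bmatrix}I&0\\A_2^{-1}F&I\end{bmatrix}.$$
We have $\|U\|,\|U^{-1}\|\le2$. So $r$ eigenvalues of $H$ lie in $[\delta/4,8\delta]$ and the others lie in $[1/4,8]$. Thus $H\in(\delta/4)\mathcal H^{\rm t}_\kappa$, and Lemma 1 applies with $\Pr(\mathcal G)=1$. The leading block of $H^{-1}$ is $A_1^{-1}/\delta\succeq I/(2\delta)$.

The map $Y\mapsto H$ is injective with Jacobian $\delta^{r(r+1)/2}$. Hence the density $f$ of $H$ is at most $\delta^{-r^2}2^d/\operatorname{vol}\mathcal B$.

Let $L$ be the slice of a successful $H$, and let $V=L-H$ be its direction space. Let $\upsilon$ be the volume of $\mathcal B\cap V$ within $V$. The support of $f$ on $L$ lies in $H+8(\mathcal B\cap V)$, so
$$\int_Lf\le16^d\,\delta^{-r^2}\,\upsilon/\operatorname{vol}\mathcal B. \tag{12}$$

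*Step 2: success gives a common near-kernel.* By (9), $\operatorname{tr}R\ge r/(12\delta)$. The matrix $R$ has rank $r$ and norm at most $4/\delta$. So at least $r/96$ of its eigenvalues are at least $1/(24\delta)$. Let $\mathcal X$ be the span of their eigenvectors.

For $x\in\mathcal X$ we have $x^\top Hx\le24\delta\|x\|^2$. Since $\|H\|\le8$ and $HX$ was measured,
$$\|H'x\|^2\le192\,\delta\|x\|^2\quad\text{for all }x\in\mathcal X,\ H'\in L. \tag{13}$$
For the same reason, $xu^\top+ux^\top$ is orthogonal to $V$ for all $x\in\mathcal X$ and $u\in\mathbb R^n$.

*Step 3: the comparison density.* Let $\psi(t)=\max\{-1,\min\{1,t/\eta\}\}$ and $\Psi(t)=\int_0^t\psi$. Then $|t|-\eta/2\le\Psi(t)\le|t|$. The matrix function $\psi(H')$ is the Lipschitz gradient of the convex function $\operatorname{tr}\Psi(H')$. Its derivative $\mathcal D=\mathcal D(H')$ is a positive semidefinite operator on $\mathbb S$, described in (F4).

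The map $H'\mapsto H'+\psi(H')$ is injective. It sends $\Omega=\{\|H'\|_*\le25n\}$ into the nuclear ball of radius $26n$. By the area formula and (F3), the function
$$\tilde f=\frac{\det(I+\mathcal D)\,\mathbf 1_\Omega}{C^d\operatorname{vol}\mathcal B}$$
has integral at most one.

Take any $Z\in V\cap\mathcal B/2$. On $L$, the function $\operatorname{tr}\Psi(H')-\langle Z,H'\rangle$ is at least $(\|H'\|_*-n\eta)/2$. Its value at $H$ is at most $12n$. It therefore has a minimizer in $L\cap\Omega$, and at that point the projection of $\psi(H')$ onto $V$ equals $Z$. The area formula on $L$ now gives
$$\int_{L\cap\Omega}\det(\mathcal D|_V)\ge2^{-d}\upsilon. \tag{14}$$
Here (F4) applies almost everywhere on $L$, because the polynomial $\det(H'^2-\eta^2I)$ is nonzero at $H$.

*Step 4: a pointwise estimate.* Fix such a point $H'\in L$ with $\det(\mathcal D|_V)>0$. Then $\dim\ker\mathcal D\le q$. Suppose $H'$ has $n_+$ eigenvalues above $\eta$ and $n_-$ below $-\eta$. By (F4),
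$$q\ge(n_+^2+n_-^2)/2\ge(n_++n_-)^2/4 .$$
This count resembles the rank bound for semidefinite programs [17]. It shows that the eigenvectors with eigenvalues in $(-\eta,\eta)$ span a space $\mathcal E$ of dimension at least $3n/4$. By (13), each $x\in\mathcal X$ has squared distance at most $192\eta\|x\|^2$ from $\mathcal E$.

Let $\mathcal W$ consist of the matrices $N+N^\top$, where $N$ has its columns in $\mathcal X$ and its rows in $\mathcal E\cap\mathcal X^\perp$. Then $V\subset\mathcal W^\perp$, and
$$\dim\mathcal W\ge(r/96)(3n/4-r)\ge rn/192 .$$
For $W=N+N^\top$ we have $\|W\|_F^2=2\|N\|_F^2$. Projecting the columns of $N$ onto $\mathcal E$ shows that $W$ has squared distance at most $192\eta\|W\|_F^2$ from the symmetric matrices supported on $\mathcal E$. Those matrices are eigenvectors of $\mathcal D$ with eigenvalue $1/\eta$. Therefore
$$\langle W,(I+\mathcal D)^{-1}W\rangle\le193\eta\|W\|_F^2 .$$
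It follows that
$$\det(\mathcal D|_V)\le\det\big((I+\mathcal D)|_{\mathcal W^\perp}\big)=\det(I+\mathcal D)\det\big((I+\mathcal D)^{-1}|_{\mathcal W}\big)\le(193\eta)^{rn/192}\det(I+\mathcal D). \tag{15}$$
The first inequality holds because Schur complements of an operator $\succeq I$ are $\succeq I$. The equality is Jacobi's identity for complementary minors.

*Step 5: conclusion.* Combining (12), (14) and (15) gives
$$\int_Lf\le e^{Cn^2}\delta^{rn/576-r^2}\int_L\tilde f\le e^{Cn^2}\delta^{rn/1152}\int_L\tilde f .$$
By (10) and Lemma 1, $2^{-S-1}\le e^{Cn^2}\delta^{rn/1152}$. Hence $S+n^2\ge c\,rn\log\kappa$. Since $r\ge c_2n^2/(2T)$, this and (8) prove (3). ∎

### D. Proof of Theorem 2

Central differences give the exact gradient of a quadratic from $2n$ values. So $b$, and each product $Hx$, costs $O(n)$ readings. Starting from $x=0$, it suffices to halve the norm of the scaled error $H^{1/2}(x-H^{-1}b)$. If $\varphi$ is a polynomial with $\varphi(0)=1$, then $x=(I-\varphi(H))H^{-1}b$ costs $O(n\deg\varphi)$ readings and multiplies this error by $\varphi(H)$.

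*Part 1.* A Chebyshev polynomial of degree $O(\sqrt\kappa)$ gives $|\varphi|\le1/2$ on $[1,\kappa]$. Alternatively, $n$ products identify $H$.

A maximal $\frac12$-separated subset of $\mathcal H_\kappa$ has at most $(2\kappa)^d$ points, by volume comparison. Store a point $\hat H$ of it with $\|\hat H-H\|\le1/2$, and return $\hat H^{-1}b$. The eigenvalues of $\hat H^{-1}H$ lie in $[2/3,3/2]$, so the error is halved.

*Part 2.* We use a two-level correction of the kind found in smoothed aggregation [18]. Let $\Lambda=\log(n\kappa)$. Store a power of two that rescales $H$ so that $\lambda_n\in[1/2,1]$. Fix $1\le r<n$, and let $U\in\mathbb R^{n\times r}$ hold orthonormal eigenvectors for $\lambda_1,\dots,\lambda_r$.

Choose $r$ columns $B$ of the identity that maximize $|\det B^\top U|$. By Cramer's rule, the entries of $U(B^\top U)^{-1}$ have modulus at most one. Hence $\|(B^\top U)^{-1}\|\le n$. Define
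$$A=(U^\top B)^{-1}(U^\top H^{-1}U)(B^\top U)^{-1},\qquad\Delta=BAB^\top-H^{-1}.$$
Then $\|A\|\le2\kappa n^2$, $\|\Delta\|\le4\kappa n^2$ and $U^\top\Delta U=0$. Store $B$ and a matrix $\hat A$ with $\|\hat A-A\|\le1/4$. This takes $O(r^2\Lambda)$ bits.

We have $\lambda_{r+1}\ge\tau:=(r/n)^2/3600$. A Chebyshev polynomial $\varphi$ of degree $O(n\Lambda/r)$ satisfies $\varphi(0)=1$, $|\varphi|\le1$ on $[0,1]$, and $|\varphi|\le\zeta:=1/(48\kappa n^2)$ on $[\tau,1]$. Return
$$x=(I-\varphi(H)^2)H^{-1}b+\varphi(H)B\hat AB^\top\varphi(H)b .$$
Since $\|\varphi(H)\Delta\varphi(H)\|\le3\zeta\|\Delta\|\le1/4$, we get $\|x-H^{-1}b\|\le\|b\|/2$. This halves the scaled error because $H\preceq I$.

The cost is $O(n^2\Lambda/r)$ readings. Take the largest $r<n$ that the memory allows. Use Part 1 instead if there is no such $r$ or if it is faster.

*Part 3.* By Part 1, we may assume that $\kappa$ is large, and $O(n^2)$ readings always suffice. Divide $H$ by $\kappa$. Its eigenvalues then lie in $[1/\kappa,32/\kappa]\cup[1/32,1]$. We combine large and small steps, as in [19].

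With no memory, $\varphi(\lambda)=(1-\kappa\lambda/32)^{32}(1-\lambda)^j$ halves the error for some $j=O(\log\kappa)$. This settles the case $S\le Cn^2$.

For larger $S$, take an integer $w\ge10$ of order $S/n^2$, and put $\rho=2^{-w}$. Let $\Pi$ project onto the eigenvectors of the large eigenvalues. In $O(n^2w)$ bits, store symmetric matrices
$$M_1=H^{-1}\Pi+E_1,\qquad M_2=H^{-1}(I-\Pi)+\kappa E_2,\qquad\|E_1\|,\|E_2\|\le\rho .$$
The step $x\leftarrow x-M_l(Hx-b)$ multiplies the scaled error by $A_l=I-H^{1/2}M_lH^{1/2}$. Let $j=\lceil(\log_2\kappa)/w\rceil$.

For a unit vector $u$, the vectors $u_i=H^{1/2}A_1^iu$ obey $u_{i+1}=(I-\Pi)u_i-HE_1u_i$. With $a_i=\|\Pi u_i\|$ and $b_i=\|(I-\Pi)u_i\|$, this gives
$$a_{i+1}\le\rho(a_i+b_i),\qquad b_{i+1}\le b_i+32\rho(a_i+b_i)/\kappa .$$
Here $a_0\le1$ and $b_0\le\sqrt{32/\kappa}$. Induction for $i\le j$ gives $a_i\le1$ and $b_i\le\sqrt{32/\kappa}+i/\kappa\le6/\sqrt\kappa$. It then gives $a_i\le\rho^i+6/\sqrt\kappa$. Hence $\|H^{1/2}A_1^j\|\le13/\sqrt\kappa$.

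Finally, $A_2=H^{1/2}(H^{-1}\Pi-\kappa E_2)H^{1/2}$, so
$$\|A_1^jA_2A_1^j\|\le169(32/\kappa+\rho)\le1/2 .$$
These $2j+1$ steps use $O(n+n^3\log\kappa/S)$ readings. ∎

### E. Proof of Theorem 3

Consider the model-based system, along which each $v_i$ stays nonnegative. Put $\varrho=\omega_v/2$, $g=\nabla J(\hat\theta)$, and
$$G=\sum_ig_i^2/w_i,\qquad Z=\sum_iz_i^2/w_i,\qquad W=\sum_iw_i .$$
Then $\dot J=-kG\le0$, so all states are bounded and the solution exists for all time.

We have $\dot w_i=\varrho\big((z_i^2+\varepsilon)/w_i-w_i\big)\ge-\varrho w_i$. Using also $2z_ig_i\le2g_i^2+z_i^2/2$ and $\varrho\le\omega_g/2$, we obtain
$$\dot W\le\varrho(Z+n\sqrt\varepsilon-W),\qquad\dot Z\le\omega_g(2G-Z).$$
Therefore the function
$$E=J+\frac k{4\varrho}\Big(W-n\sqrt\varepsilon+\frac{2\varrho}{\omega_g}Z\Big)$$
satisfies $J\le E$, $E(0)\le M$ and $\dot E\le-\varrho(E-J)$.

As long as $J\ge kn\sqrt\varepsilon/(4\varrho)$, we have $W\le4\varrho E/k$. Put $\gamma=(\omega_vD/k)^2$. Cauchy–Schwarz and (6) then give
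$$\dot J\le-\frac{k\|g\|_1^2}W\le-\frac\varrho\gamma\,\frac{J^2}E .$$
Adding the two logarithmic derivatives yields
$$\frac d{dt}\log(EJ^\gamma)\le-\varrho+\varrho\frac JE-\varrho\frac JE=-\varrho .$$
So $J^{1+\gamma}\le M^{1+\gamma}e^{-\varrho t}$ until $J$ reaches the floor in (7). Since $J$ is nonincreasing, (7) follows.

For the system (5), fact (F5) gives a time $t_1$ after which $J(\hat\theta)\le\delta$, for all small $a$ and then all large $\omega$. It also gives uniform convergence on $[0,t_1]$ to the model-based solution. These two statements prove the last claim. ∎

## V. Examples

### A. Quadratic Example

Consider a sampled RMSpESC with $n$ demodulation channels and $3n$ registers of $w$ bits. By (2), it needs at least $c\min\{\sqrt\kappa,\sqrt{n/w}\}$ dither periods to recover on $\mathcal H_\kappa$. If $w=O(\log\kappa)$ and $\kappa\ge e^n$, then (3) raises this to $\Omega(n)$ periods. These orders are unchanged by new dither or demodulation signals, or by $O(n)$ further registers and channels for momentum or a diagonal Hessian estimate.

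More generally, fix $\beta$ in (4) and ask for recovery in a number of periods bounded independently of $n$ and $\kappa$. A design with $O(n)$ channels then needs $\Omega(n^2)$ registers, as many as the NESC.

### B. Strictly Convex Example

The cost $J=\theta_1^4+(\theta_1+\theta_2)^4$ from [1] has a zero Hessian at its minimizer. Euler's identity gives $4J\le\|\theta\|_\infty\|\nabla J\|_1$, and $\|\theta\|_\infty\le2J^{1/4}$. So (6) holds with $D=1/2$ on $\{J\le1\}$. For $k=\omega_v$, the bound (7) reads
$$J(\hat\theta(t))\le\max\{Me^{-0.4\,\omega_vt},\ \sqrt\varepsilon\}.$$

The limiting exponent $\omega_v/2$ in (7) cannot be raised. Take $J=\theta^{2j}$ with $j\ge2$, $\hat\theta(0)>0$ and $v(0)>0$. Since $\sqrt{v+\varepsilon}\ge\sqrt{v(0)}\,e^{-\omega_vt/2}$, the model-based system has $\hat\theta^{\,2-2j}=O(e^{\omega_vt/2})$ uniformly in $\varepsilon$. So the decay exponent of $J$ is at most $\frac j{j-1}\cdot\frac{\omega_v}2$, and $j$ is arbitrary.

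## VI. Conclusions

On convex costs, the RMSpESC approaches an explicit floor at a rate in time set by its tuning and the size of the initial sublevel set, provided its dither is small and fast enough for the cost. When readings are counted, no digital controller with $O(n)$ registers of $O(\log\kappa)$ bits can match a stored Hessian for large $n$ and $\kappa$, whatever its signals and update law.

Three limitations remain. On the full family $\mathcal H_\kappa$, we have not determined $T^*$ for all $S$ between $n^2/\kappa$ and $n^2\log\kappa$. The lower bounds do not cover states of unlimited precision, or continuous feedback that cannot be expressed through finitely many readings. Finally, our constants are not optimized, so the bounds describe growth in $n$ rather than small systems.

## Appendix: Results Used

**(F1) Log-concavity** [20], [21]. If nonnegative measurable functions satisfy $f(\frac{x+y}2)^2\ge f_0(x)f_1(y)$ for all $x,y$, then $(\int f)^2\ge\int f_0\int f_1$ (Prékopa–Leindler). Marginals of log-concave functions are log-concave. A log-concave probability law gives mass at least $1/e$ to every closed half-space containing its mean (Grünbaum).

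**(F2) Gaussian matrices.** Let $G$ be an $n\times\nu$ standard Gaussian matrix, with $2\le n\le\nu$, and put $j=\nu-n+1$.

- Each of the events $\sigma_{\max}(G)>\sqrt\nu+\sqrt n+t$ and $\sigma_{\min}(G)<\sqrt\nu-\sqrt n-t$ has probability at most $e^{-t^2/2}$ [22].
- The event $\sigma_{\min}(G)\le j/(e^2\sqrt\nu)$ has probability at most $e^{-j}$. This bound is due to Chen and Dongarra; see [23, Prop. A.3].
- For $H=GG^\top$, the variable $1/(H^{-1})_{ii}$ has law $\chi^2_j$. If $j>2$, then $\mathbb EH^{-1}=I/(j-2)$ [24, Ch. 3].

**(F3) Volumes.** In $\mathbb S$, $\operatorname{vol}\{\|Z\|_*\le n\}\le C^d\operatorname{vol}\mathcal B$. To see this, let $\mathcal B_F$ be the Frobenius unit ball and let $\Theta$ be uniform on its boundary. Normalizing a symmetric Gaussian matrix gives $\mathbb E\|\Theta\|\le C/\sqrt n$. Polar coordinates and Jensen's inequality then give
$$\operatorname{vol}\mathcal B/\operatorname{vol}\mathcal B_F=\mathbb E\|\Theta\|^{-d}\ge(c\sqrt n)^d .$$
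The claim follows from Santaló's inequality [21], which gives $\operatorname{vol}\{\|Z\|_*\le1\}\cdot\operatorname{vol}\mathcal B\le(\operatorname{vol}\mathcal B_F)^2$.

**(F4) Derivative of a matrix function** [25, Ch. V]. Let $H$ have orthonormal eigenvectors $u_i$, and let $\psi$ be continuously differentiable near its eigenvalues. The derivative of the matrix function $\psi$ at $H$ has eigenvectors $u_iu_j^\top+u_ju_i^\top$. Their eigenvalues are $(\psi(\lambda_i)-\psi(\lambda_j))/(\lambda_i-\lambda_j)$, read as $\psi'(\lambda_i)$ when $\lambda_i=\lambda_j$.

**(F5) Practical stability of the RMSpESC** [1, Th. 1 and Sec. IV]. Let $J$ be as in Theorem 3. Let $p$ and $m(\cdot,a)$ be almost periodic, with $\sup\|p\|=1$ and with $1,p_1,\dots,p_n$ linearly independent. Let $m$ have mean zero and $mp^\top$ have mean $I/a$.

Then, for each bounded set of initial states and each neighborhood of $(\theta^*,0,0)$, there is a time after which solutions of (5) stay in that neighborhood, for all small $a$ and then all large $\omega$. The average of $\hat g$ tends to $\nabla J$ locally uniformly as $a\to0$. By averaging and continuous dependence, solutions of (5) therefore tend to the model-based solution, uniformly on bounded time intervals, as $\omega\to\infty$ and then $a\to0$.
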